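\documentclass[a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\tail}{\operatorname{tail}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Limits of Shrinking for Computationally Intensive\\ $\ell_1$-regularized $M$-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinking speeds up an $\ell_1$-regularized solver by confining it to a small working set, so that all $d$ partial derivatives are needed only at the start of an epoch. Zhong, Yen, Dhillon and Ravikumar observed that three to five epochs usually suffice for their proximal quasi-Newton method. We determine how much any such strategy can guarantee. For losses with condition number $\kappa$ and an $s$-sparse solution, we show that every randomized method needs work $\Omega(d\min\{s,\sqrt\kappa\log(1/\eps)\})$ to reach accuracy $\eps$, provided $d\ge C\kappa^3s$. The bound holds even when all computation on a working set of up to $d/4$ variables is free. It is tight up to a constant factor. Thus, unless $s$ is smaller than the iteration count of accelerated proximal gradient, shrinking saves at most a constant factor in the worst case. We also show that the bound cannot be obtained by counting evaluations alone: if function values at arbitrary points have unit cost, then $\widetilde O(d+\kappa^3s\log(1/\eps))$ of them suffice.
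\end{abstract}

\section{Introduction}

An $\ell_1$-regularized $M$-estimator is a solution $w^*$ of
\begin{equation}\label{obj}
\min_{w\in\R^d} f(w):=\lambda\|w\|_1+\ell(w),
\end{equation}
where $\lambda>0$ and the loss $\ell$ is smooth and convex. In large applications the number $s$ of nonzero entries of $w^*$ is a tiny fraction of $d$, and evaluating $\ell$ and its derivatives dominates the running time. One would like this cost to be governed by $s$, apart from a few passes over all $d$ variables.

Many solvers pursue this goal by \emph{shrinking}: they hold most variables at zero and optimize over the remaining working set \cite{liblinear,glmnet,blitz,celer}. Zhong et al.\ \cite{zhong} developed an aggressive version for computationally intensive losses. Their proximal quasi-Newton method (Prox-QN) runs in epochs. An epoch begins with a full gradient, after which the working set can only decrease, and an iteration costs time proportional to its size. They prove global convergence with shrinking and asymptotic superlinear convergence without it. They also report that the full gradients take a significant part of the running time, and that their experiments typically need three to five epochs.

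This leaves open the most useful possible strengthening of their results. Can a better shrinking rule, stopping schedule or inner solver guarantee that a few passes suffice? Classical lower bounds \cite{ny,nesterov} count gradient calls regardless of how many coordinates are involved. They leave room for a total cost of $O(d)+\mathrm{poly}(s,\kappa)\log(1/\eps)$, where $\kappa$ is the condition number and $\eps$ the accuracy.

We rule this out. We construct a smooth, strongly convex loss whose relevant variables can be discovered only in a fixed order. Until its turn comes, a relevant variable is \emph{exactly} indistinguishable from an irrelevant one. A pass that finds one relevant variable therefore says nothing about where the later ones are. The construction achieves this at the optimal condition number, and it withstands queries that are dense, have either sign, or lie far from the solution.

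Our contributions are the following. (a) We prove that the worst-case cost of shrinking is
\[
\Theta\bigl(d\cdot\min\{s,\sqrt\kappa\log(1/\eps)\}\bigr)
\]
when $d\ge C\kappa^3s$. The lower bound covers all adaptive randomized methods, even those that solve their restricted problems exactly and for free. To our knowledge, it is the first lower bound for general working-set methods in which $d$ multiplies the optimal iteration count. (b) We show that an additive dependence on $d$ becomes possible, up to logarithms, if function values at dense points have unit cost. This needs no assumption on the sparsity of gradients or on strict complementarity.

\section{Working-Set Methods}

\subsection{Problem class}

Fix $\lambda,R>0$ and $0<m\le M$, and put $\kappa=M/m$. Let $\F$ be the class of twice differentiable losses on $\R^d$ such that
\[
mI\preceq\nabla^2\ell(w)\preceq MI\quad\text{for all }w,\qquad \|w^*\|_0\le s,\qquad \|w^*\|\le R.
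\]
Unmarked norms are Euclidean or spectral. These losses satisfy the constant nullspace strong convexity (CNSC) condition of \cite{zhong} with trivial nullspace, so a lower bound for $\F$ also applies under CNSC. A method knows all the parameters above. It is \emph{$\eps$-accurate} if, for every $\ell\in\F$, its output satisfies $\|\hat w-w^*\|\le\eps R$ with probability at least $2/3$.

\subsection{The cost of a method}

Write $\R^{\A}$ for the vectors supported on $\A\subseteq[d]$.

\begin{definition}[Working-set method]\label{model}
A working-set method maintains a set $\A\subseteq[d]$, initially empty, with $|\A|\le d/4$. It accesses $\ell$ through three operations.
\begin{itemize}
\item \textbf{Shrink} (cost $0$): remove any variables from $\A$.
\item \textbf{Admit} (cost $1$): add one variable to $\A$, and receive the entire restriction of $\ell$ to $\R^{\A}$.
\item \textbf{Full call} (cost $d$): choose any $w\in\R^d$, and receive $\ell(w)$, $\nabla\ell(w)$ and all higher derivatives that exist at $w$.
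\end{itemize}
The method may be adaptive and randomized, and has unlimited memory and computation. Its \emph{cost} is the largest total it can spend on a loss in $\F$.
\end{definition}

The model undercharges actual solvers. Suppose that the $t$-th evaluation of a solver is at a point supported on $\A_t$ and reads only derivatives with respect to $\A_t$. It can be simulated by at most $|\A_t|$ admissions if $|\A_t|\le d/4$, and by a full call otherwise. The cost is then at most $4\sum_t|\A_t|$. Likewise, a coordinate descent method whose iterates have at most $d/4-1$ nonzeros pays at most one unit per update. Some cap on $|\A|$ is necessary, since admitting every variable would reveal $\ell$.

\subsection{Sampled re-admission}

The following method supplies one half of the matching upper bound. Let $\zeta(w)$ be the minimum-norm element of $\partial f(w)$. When $w_j=0$, the number $|\zeta_j(w)|=(|\partial_j\ell(w)|-\lambda)_+$ is the usual optimality violation of variable $j$.

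\begin{algorithm}[h]
\caption{Sampled re-admission}\label{alg}
\begin{algorithmic}[1]
\State Set $\A\gets\emptyset$ and $\tau\gets\eps mR/\sqrt{3\kappa}$.
\For{$t=0,1,\dots,5s$}
\State Find $w\in\R^{\A}$ with $\|\zeta(w)_{\A}\|\le\tau$.
\State Make a full call at $w$. Set $v_j\gets|\zeta_j(w)|$ for $j\notin\A$, and $v_j\gets0$ for $j\in\A$.
\State If $\|v\|^2\le2\kappa\tau^2$ or $t=5s$, return $w$.
\State Draw $\lceil2\kappa\rceil$ variables independently with probabilities $v_j^2/\|v\|^2$, and admit them.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}

\begin{theorem}[Lower bound for shrinking]\label{lower}
There is an absolute constant $C$ with the following property. Let $\kappa\ge256$, $s\ge2$, $0<\eps\le1/16$ and $d\ge C\kappa^3s$. Then every $\eps$-accurate working-set method has cost at least
\[
\frac{d}{2400}\,\min\bigl\{s,\ \sqrt\kappa\,\ln(1/\eps)\bigr\}.
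\]
This remains true for the subclass of $C^\infty$ losses with Lipschitz Hessian and strict complementarity, that is, $|\partial_j\ell(w^*)|<\lambda$ whenever $w_j^*=0$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. We place a chain of variables $j_1,j_2,\dots$ at random positions, with optimal values decaying at the rate $1-\Theta(\kappa^{-1/2})$. A maximum of monotone convex pieces hides the rest of the chain whenever $w_{j_k}$ is close to zero.

Two kinds of query could still expose such a chain in a single pass. The first tries a negative value in each coordinate in turn. We defeat it by restricting the maximum to the nonnegative orthant \emph{before} smoothing, so that negative probes of hidden and irrelevant variables receive the same answer. The second raises all coordinates together. We defeat it with gates that switch off the tail of the chain when too many coordinates exceed its scale. The gates are not convex, but they depend on averages over $d$ coordinates and so barely change the Hessian.

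\begin{theorem}[Matching upper bound]\label{upper}
Let $d\ge60\kappa s$ and $0<\eps\le1/2$. There is an $\eps$-accurate working-set method of cost
\[
O\bigl(d\min\{s,\sqrt\kappa\log(1/\eps)\}\bigr).
\]
In particular, Algorithm~\ref{alg} is $\eps$-accurate. It can be implemented with at most $5s+1$ full gradients and $O(s^2\kappa^{3/2}\log(\kappa/\eps))$ further partial derivatives.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, shows that each epoch of Algorithm~\ref{alg} admits a new variable of the true support with constant probability. The other term in the minimum is attained by accelerated proximal gradient with no shrinking. The last statement shows that, for large $d$, Theorem~\ref{lower} is also tight when every partial derivative is paid for.

Definition~\ref{model} charges $d$ for a call at a dense point, even if only the value of the loss is wanted. The next theorem shows that such a charge is essential.

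\begin{theorem}[Unit-cost function values]\label{values}
For $d\ge2$ and $0<\eps\le1/16$, there is an $\eps$-accurate randomized algorithm that accesses $\ell$ only through
\[
O\Bigl(\bigl(d\log d+\kappa^3s\log(1/\eps)\bigr)\cdot\log\bigl(d\kappa\log(1/\eps)\bigr)\Bigr)
\]
exact function values at points of its choice.
\end{theorem}

The proof is in Appendix~\ref{app:values}. The algorithm sketches the difference between the gradient and a vector with entries $\pm\lambda$. An entry of this difference is negligible while the current error is large, and it certifies that its variable is zero once the error is small. Each variable lies between these regimes for only $O(\log d)$ halvings of the error.

For example, take $\kappa=256$, $s=\lceil\sqrt d\rceil$ and $\eps=2^{-s}$. Then $O(d\log^2d)$ function values suffice, whereas the optimal working-set cost is $\Theta(d^{3/2})$.

\section{Application to Proximal Quasi-Newton with Shrinking}

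Call a solver \emph{epoch-based} if each epoch starts with a full gradient, its working sets are nested decreasing within the epoch, and its other evaluations involve only the current working set. Prox-QN \cite[Algorithms 1 and 2]{zhong} has this form. Call an evaluation \emph{wide} if it involves more than $d/4$ variables. The first evaluation of every epoch is wide.

\begin{corollary}\label{epochs}
Under the assumptions of Theorem~\ref{lower}, every $\eps$-accurate epoch-based solver makes at least $\frac1{3000}\min\{s,\sqrt\kappa\ln(1/\eps)\}$ wide evaluations in the worst case.
\end{corollary}

\begin{proof}
Suppose that it makes at most $F$ wide evaluations, so that it has at most $F$ epochs. Simulate the wide evaluations by full calls. In each epoch, admit the first working set of size at most $d/4$; the rest of that epoch is then free. The cost is at most $5dF/4$, and Theorem~\ref{lower} applies.
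\end{proof}

So a solver must either run many epochs or make many evaluations with hardly any shrinking. No choice of quasi-Newton memory, inner accuracy or cooling schedule changes this, and neither does replacing BFGS by an exact restricted solver. The hard losses meet all the assumptions on the loss in the superlinear convergence theorem of \cite{zhong}. Already at $\kappa=256$, accuracy $e^{-s}$ can require $\Omega(s)$ passes over all variables.

Two points delimit the result. First, it is a black-box bound for the class of losses covered by the analysis in \cite{zhong}. Our losses are not likelihoods of conditional random fields, and we make no claim about solvers that exploit an explicit data representation. Second, the Lipschitz constant of the Hessian depends on the parameters, including $\eps$. Some such dependence is unavoidable in our model, because full calls return Hessians and a uniform constant would give proximal Newton a uniform region of quadratic convergence.

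\section{Related Methods}

\textbf{Working sets and screening.} Shrinking is used in \cite{liblinear,glmnet,zhong}, and working-set rules based on duality are developed in \cite{blitz,celer}. Safe screening \cite{safe} permanently removes variables that are certified to be zero. Nutini, Schmidt and Hare \cite{nutini} bound the number of proximal gradient steps needed to identify the support in terms of a complementarity margin. These works analyze particular methods, whereas Theorem~\ref{lower} constrains every black-box rule for choosing variables.

\textbf{Oracle lower bounds.} Hard functions built from maxima and from geometrically decaying chains are classical \cite{ny,nesterov}. Smoothing a maximum by infimal convolution is the approach of Guzm\'an and Nemirovski \cite{gn}, and Drori and Taylor \cite{dt} give exact bounds in the strongly convex case. Arjevani and Shamir \cite{as} show that Hessians need not help without a bound on their variation. For randomized methods, a chain is usually hidden by a random rotation and protected by bounding or compressing large queries \cite{ws,cdhs}. A rotation destroys sparsity, so we use a permutation, with the orthant restriction and the gates as protection. The dimension that we require does not grow with $1/\eps$ for fixed $s$.

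\textbf{Coordinate and sparse oracles.} Lower bounds for randomized coordinate descent such as \cite{a2bcd} assume a prescribed sampling distribution and a span condition, which excludes adaptive shrinking. Garber \cite{garber} bounds the number of sparse projections when first-order calls are free. Dorn \cite{dorn} studies query complexity when the sparse object is a gradient residual. We assume sparsity only of the minimizer, and count the coordinates through which the loss is accessed.

\textbf{Greedy selection and sketching.} Algorithm~\ref{alg} combines Clarkson's idea of collecting an element of the optimal basis in each round \cite{clarkson} with a standard progress inequality for greedy selection \cite{ssz}. Sparse recovery from finite differences appears in \cite{wang,zoro} under sparsity or compressibility assumptions on the gradient. Theorem~\ref{values} dispenses with those assumptions by combining the sketches of \cite{ccf,ams} with safe screening and an amortized count.

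\newpage
\appendix
\noindent{\Large\textbf{APPENDIX}}

\section{Lower Bound Proof}\label{app:lower}

We first construct the chain and the gates. We then locate the minimizer, describe what each operation reveals, and bound the progress of an arbitrary method. Throughout, set
\[
T=\frac{\sqrt\kappa}{2}\ge8,\qquad q=1-\frac2T,\qquad \mu=\frac1{T^2},\qquad
N=\min\Bigl\{\Bigl\lfloor\frac s2\Bigr\rfloor,\Bigl\lfloor\frac T6\ln\frac1\eps\Bigr\rfloor\Bigr\}\ge1,
\]
\[
n=2N,\qquad \xi_k=q^{k-1},\qquad \delta_k=\frac{\xi_k}{2T}\qquad(1\le k\le n).
\]
The assumption on $d$ gives $d\ge CnT^6$. We take $C$ large enough that also $d\ge100n$.

Replacing $\ell(w)$ by $ct^2\ell(w/t)$ and $\lambda$ by $ct\lambda$ multiplies the Hessian by $c$ and the minimizer by $t$. It therefore suffices to treat an arbitrary $\lambda>0$ with
\[
m=\mu/2,\qquad M=2,\qquad R=1.1\,\|\xi\|.
\]

\subsection{A chain on the nonnegative orthant}

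Let $J=(j_1,\dots,j_n)$ be distinct elements of $[d]$. For $x\in\R^d_+$ define the convex functions
\[
r_k(x)=\xi_k(\xi_k-x_{j_k})_+\in[0,\xi_k^2],\qquad
P_k=\frac{r_k}{T}+\mu\sum_{i<k}r_i,\qquad
H_k=\max_{i\le k}P_i,
\]
and put $H_0=0$. For $0\le k\le n$ and $w\in\R^d$, let
\begin{equation}\label{env}
E_k(w)=\min_{x\in\R^d_+}\Bigl\{H_k(x)+\tfrac12\|x-w\|^2\Bigr\}.
\end{equation}
This is a Moreau envelope. Thus $E_k$ is convex, its gradient is $1$-Lipschitz, and $\nabla E_k(w)=w-x$, where $x$ attains the minimum. It depends on $J$ only through $j_1,\dots,j_k$. Finally, put
\[
x^\circ=\sum_{k=1}^n\xi_ke_{j_k},\qquad w^\circ=\frac{x^\circ}{1+\mu}.
\]

\begin{lemma}\label{chain}
For $1\le k\le n$ the following hold.
\begin{enumerate}
\item[(a)] $0\le E_k-E_{k-1}\le4T\delta_k^2$ and $\|\nabla E_k-\nabla E_{k-1}\|\le2\sqrt T\,\delta_k$ on $\R^d$.
\item[(b)] If $w_{j_k}\le2\delta_k$, then $E_l(w)=E_k(w)$ for all $l\ge k$.
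\item[(c)] $\nabla E_n(w^\circ)=-\mu w^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $P_1=r_1/T$, and $P_k-P_{k-1}=r_k/T-(1/T-\mu)r_{k-1}\le\xi_k^2/T$ for $k\ge2$. Hence
\[
0\le H_k-H_{k-1}\le\xi_k^2/T=4T\delta_k^2,
\]
which gives the first claim. Let $x$ and $x'$ attain $E_k(w)$ and $E_{k-1}(w)$. Both objectives in \eqref{env} are $1$-strongly convex. Adding their two growth inequalities gives
\[
\|x-x'\|^2\le(H_k-H_{k-1})(x')-(H_k-H_{k-1})(x)\le4T\delta_k^2 ,
\]
which is the second claim.

(b) Let $x$ attain $E_k(w)$. The function $H_k$ is $(\xi_k/T)$-Lipschitz in coordinate $j_k$. Therefore
\[
x_{j_k}\le(w_{j_k})_++\xi_k/T\le2\xi_k/T,
\]
since otherwise a small decrease of $x_{j_k}$ would improve the objective. Thus $r_k(x)\ge q\xi_k^2$. Since $1-q^2\ge1/T$, we have $\mu\xi_i^2\le(\xi_i^2-\xi_{i+1}^2)/T$. For $l>k$, telescoping yields
\begin{align*}
P_l(x)-P_k(x)&=\frac{r_l(x)}T+\mu\sum_{k<i<l}r_i(x)-\frac1T\Bigl(1-\frac1T\Bigr)r_k(x)\\
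&\le\frac{\xi_{k+1}^2}T-\frac1T\Bigl(1-\frac1T\Bigr)q\,\xi_k^2\ \le\ 0 .
\end{align*}
So $H_l(x)=H_k(x)$, and $E_l(w)\le E_k(w)$. The reverse inequality follows from (a).

(c) We have $H_n(x^\circ)=0$, and for every $x\ge0$,
\[
H_n(x)\ge P_n(x)\ge\mu\sum_kr_k(x)\ge\frac{\mu}{1+\mu}\sum_k\xi_k(\xi_k-x_{j_k})=(w^\circ-x^\circ)^\top(x-x^\circ).
\]
Hence $x^\circ$ attains $E_n(w^\circ)$, and $\nabla E_n(w^\circ)=w^\circ-x^\circ=-\mu w^\circ$.
\end{proof}

\subsection{Gates against dense queries}

Fix a number $\eta$, independent of $J$, with
\[
0<\eta<\min\Bigl\{\frac\lambda2,\ \frac{\mu\delta_n}{12\sqrt d}\Bigr\}.
\]
Let $\widetilde E_k$ be the convolution of $E_k$ with the product of $d$ copies of a $C^\infty$ probability density supported on $[-\eta,\eta]$. Put $D_k=\widetilde E_k-\widetilde E_{k-1}$. By Lemma~\ref{chain}(a),
\begin{equation}\label{Dbounds}
0\preceq\nabla^2\widetilde E_k\preceq I,\qquad |D_k|\le4T\delta_k^2,\qquad \|\nabla D_k\|\le2\sqrt T\,\delta_k .
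\end{equation}
Fix a nondecreasing $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define
\[
a_k(w)=\frac1d\sum_{j=1}^d\theta(w_j/\delta_k),\qquad \gamma_k(w)=1-\theta\bigl(8a_k(w)\bigr).
\]
The gate $\gamma_k$ equals $1$ when $a_k\le1/16$, and $0$ when $a_k\ge1/8$. Since $\delta_k$ decreases, $1\ge\gamma_1\ge\dots\ge\gamma_n\ge0$. The hard loss is
\begin{equation}\label{hard}
\ell_J(w)=\widetilde E_0(w)+\sum_{k=1}^n\gamma_k(w)D_k(w)+\frac\mu2\|w\|^2-(\lambda-2\eta)\sum_{j=1}^dw_j .
\end{equation}
The construction is symmetric: $\ell_{\pi J}(\pi w)=\ell_J(w)$ for every permutation $\pi$ of the coordinates.

\begin{lemma}\label{hessian}
If $C$ is a large enough absolute constant, then $\frac\mu2I\preceq\nabla^2\ell_J\preceq2I$ on $\R^d$. Moreover, $\ell_J$ is $C^\infty$ and has a Lipschitz Hessian.
\end{lemma}

\begin{proof}
Put $\gamma_0=1$ and $\gamma_{n+1}=0$. The product rule and summation by parts give
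\[
\nabla^2\ell_J=\mu I+\sum_{k=0}^n(\gamma_k-\gamma_{k+1})\nabla^2\widetilde E_k+Z,
\]
where
\[
Z=\sum_{k=1}^n\bigl(\nabla\gamma_k\nabla D_k^\top+\nabla D_k\nabla\gamma_k^\top+D_k\nabla^2\gamma_k\bigr).
\]
The middle term is a convex combination of matrices between $0$ and $I$. It suffices to show that $\|Z\|\le\mu/2$.

Fix $w$, and let $\nu_k$ be the number of $j$ with $\delta_k/2<w_j<\delta_k$. In the following estimates the implied constants depend only on $\theta$. We have $\|\nabla a_k\|=O(\sqrt{\nu_k}/(d\delta_k))$, and $\nabla^2a_k$ is diagonal with entries $O(1/(d\delta_k^2))$. Since $\nu_k\le d$, it follows that
\[
\|\nabla\gamma_k\|=O\Bigl(\frac{\sqrt{\nu_k}}{d\,\delta_k}\Bigr),\qquad
\|\nabla^2\gamma_k\|=O\Bigl(\frac1{d\,\delta_k^2}\Bigr).
\]
Because $q\le e^{-2/T}$, each coordinate contributes to at most $1+\frac T2\ln2\le T$ of the counts $\nu_k$. Thus $\sum_k\nu_k\le dT$, and $\sum_k\sqrt{\nu_k}\le\sqrt{ndT}$. With \eqref{Dbounds} and $d\ge CnT^6$, this gives
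\[
\|Z\|=O\Bigl(T\sqrt{\frac nd}+\frac{nT}d\Bigr)=O\bigl(C^{-1/2}T^{-2}\bigr),
\]
which is at most $\mu/2$ for large $C$.

Finally, $\widetilde E_k$ has bounded derivatives of every order at least two, and $D_k$ and $\gamma_k$ are bounded together with each of their derivatives. So the third derivatives of $\ell_J$ are bounded.
\end{proof}

\subsection{The minimizer}

\begin{lemma}\label{minimizer}
The solution of \eqref{obj} with loss $\ell_J$ is $w^*_J=\sum_{k=1}^n\omega_ke_{j_k}$, where $\omega_k\in[0.9\xi_k,1.1\xi_k]$ does not depend on $J$. Strict complementarity holds. In particular, $\ell_J\in\F$.
\end{lemma}

\begin{proof}
Let $V$ be the open ball of radius $\delta_n/2$ around $w^\circ$. On $V$, the coordinates outside $J$ contribute nothing to any $a_k$. Hence $a_k\le n/d\le1/16$, all gates equal $1$, and
\[
f(w)=\widetilde E_n(w)+\frac\mu2\|w\|^2+2\eta\sum_jw_j+2\lambda\sum_j(-w_j)_+\qquad(w\in V).
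\]
The last sum has the subgradient $0$ at $w^\circ\ge0$. Also $\|\nabla\widetilde E_n-\nabla E_n\|\le\eta\sqrt d$. By Lemma~\ref{chain}(c), $f$ has a subgradient of norm at most $3\eta\sqrt d$ at $w^\circ$. Since $f$ is $(\mu/2)$-strongly convex on $\R^d$,
\[
\|w^*_J-w^\circ\|\le6\eta\sqrt d/\mu<\delta_n/2 .
\]
So $w^*_J\in V$. As $\mu\le1/64$ and $\delta_n/2\le\xi_k/32$, its entry at $j_k$ lies in $[0.9\xi_k,1.1\xi_k]$.

A coordinate $j$ outside $J$ enters $E_n$ only through the additive term $\frac12(-w_j)_+^2$. Let $\varphi$ be the one-dimensional convolution of this term. On $V$,
\[
\partial_j\ell_J(w)=\varphi'(w_j)+\mu w_j-\lambda+2\eta .
\]
This expression is increasing in $w_j$. At $w_j=0$ it lies in $[-\lambda+\eta,-\lambda+2\eta]\subset(-\lambda,\lambda)$, because $-\eta\le\varphi'(0)\le0$. The optimality conditions therefore force $(w^*_J)_j=0$, with strict complementarity. The values $\omega_k$ are independent of $J$ by symmetry and uniqueness of the minimizer.
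\end{proof}

\subsection{What the operations reveal}

Let $\Top(w)$ be the set of indices of the $\lfloor d/4\rfloor$ largest entries of $w$, with ties broken by index.

\begin{lemma}\label{hiding}
Let $1\le k\le n$.
\begin{enumerate}
\item[(a)] If $j_k\notin\Top(w)$, then the answer to a full call at $w$ is determined by $j_1,\dots,j_k$.
\item[(b)] Fix $\A$ and $j_1,\dots,j_{k-1}$. The restriction of $\ell_J$ to $\R^{\A}$ is the same for all completions $J$ with $j_k\notin\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_J^{(k)}$ be \eqref{hard} with the terms $\gamma_lD_l$ for $l>k$ deleted. It depends only on $j_1,\dots,j_k$, and it has the same permutation symmetry as $\ell_J$.

(a) If $w_{j_k}<\delta_k$, then Lemma~\ref{chain}(b) and $\eta\le\delta_k$ show that $D_l=0$ near $w$ for all $l>k$. If $w_{j_k}\ge\delta_k$, then every entry in $\Top(w)$ is at least $\delta_k$. In that case $a_k(w)\ge\lfloor d/4\rfloor/d>1/8$, so $\gamma_l=0$ near $w$ for all $l\ge k$. In both cases $\ell_J=\ell_J^{(k)}$ in a neighborhood of $w$.

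(b) For $w\in\R^{\A}$ we have $w_{j_k}=0<\delta_k$, so $\ell_J(w)=\ell_J^{(k)}(w)$ as in the first case above. The transposition of two admissible choices of $j_k$ fixes $w$ and $j_1,\dots,j_{k-1}$. By symmetry, both choices give the same value.
\end{proof}

\begin{lemma}\label{progress}
Let $J$ be uniformly random, and consider a deterministic working-set method of cost at most $dN/100$. There is an event of probability at least $1/2$, determined by $j_1,\dots,j_N$, on which the output is a function of $j_1,\dots,j_N$.
\end{lemma}

\begin{proof}
Divide the run into rounds. A round ends after its $\lfloor d/4\rfloor$-th admission, after its first full call, or when the method halts, whichever comes first. Every round except the last costs at least $\lfloor d/4\rfloor\ge d/5$. So there are at most $N/20+1$ rounds.

We construct stopping times $0=K_0\le K_1\le\dots\le n$ for the sequence $j_1,j_2,\dots,j_n$, such that the run through round $t$ is determined by $j_1,\dots,j_{K_t}$. If $K_t=n$ or the method has halted, put $K_{t+1}=K_t$.

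Otherwise, for each $k>K_t$, simulate round $t+1$ from the actual state of the method. Answer each admission with the common restriction in Lemma~\ref{hiding}(b), as if $j_k$ were outside the working set. Stop when the round ends, without answering a final full call. Let $B_k$ consist of
\begin{itemize}
\item the working set at the start of the round,
\item the variables admitted in the simulation, and
\item $\Top(w)$, if the simulation ends with a full call at $w$.
\end{itemize}
Then $|B_k|\le3d/4$, and $B_k$ is determined by $j_1,\dots,j_{k-1}$. Since $3d/4+n<d$, the simulated answers are at every step those of some loss $\ell_{J'}$ with the same first $k-1$ indices. So the simulation is well defined.

If $j_k\notin B_k$, induction over the operations shows that the actual round coincides with the simulation. By Lemma~\ref{hiding}(a), the answer to its full call, if there is one, is determined by $j_1,\dots,j_k$. We may therefore let $K_{t+1}$ be the least $k>K_t$ with $j_k\notin B_k$, or $n$ if there is none.

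Given $j_1,\dots,j_{k-1}$, the index $j_k$ is uniform on the remaining coordinates. It lies in $B_k$ with probability at most $(3d/4)/(d-n)\le4/5$. Consequently
\[
\Pr(K_{t+1}-K_t>i)\le(4/5)^i\quad(i\ge0),\qquad\text{and so}\qquad \mathbb E[K_{t+1}-K_t]\le5 .
\]
Let $K$ be the final stopping time. If $N\ge20$, then $\mathbb EK\le N/4+5\le N/2$, and Markov's inequality gives $\Pr(K\le N)\ge1/2$. If $N<20$, the budget is below $d/5$. There is then a single round, which starts from the empty set and has no full call. Thus $|B_1|<d/5$, and $K\le1$ with probability at least $4/5$. In both cases $\{K\le N\}$ is the required event.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
Consider a method of cost at most $dN/100$. Fix its random choices, and draw $J$ uniformly. Condition on a prefix $j_1,\dots,j_N$ in the event of Lemma~\ref{progress}. The output $\hat w$ is now fixed, and the rest of $J$ is uniform. Let $p$ be the conditional probability that $\|\hat w-w^*_J\|\le\eps R$.

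Write $u=\sum_{k>N}\omega_ke_{j_k}$. Its norm does not depend on $J$. Since $q\ge e^{-3/T}$, we have $q^N\ge\sqrt\eps\ge4\eps$. By Lemma~\ref{minimizer},
\[
\|u\|\ \ge\ 0.9\,\frac{q^N}{\sqrt{1+q^{2N}}}\,\|\xi\|\ \ge\ \frac{q^NR}2\ \ge\ 2\eps R .
\]
Let $u'$ come from an independent completion of the same prefix. If $\hat w$ is accurate for both completions, then $\|u-u'\|\le2\eps R\le\|u\|$, and hence $u^\top u'\ge\|u\|^2/2$. On the other hand, $u^\top u'\ge0$ and
\[
\mathbb E[u^\top u']=\frac{(\sum_{k>N}\omega_k)^2}{d-N}\le\frac{N}{d-N}\|u\|^2 .
\]
Markov's inequality gives $p^2\le2N/(d-N)\le1/64$.

The overall success probability is thus at most $1/2+1/8<2/3$. This bound survives averaging over the random choices of the method, so the method is not $\eps$-accurate on some $\ell_J$. Finally, $N\ge\frac1{24}\min\{s,\sqrt\kappa\ln(1/\eps)\}$, and Lemmas~\ref{hessian} and~\ref{minimizer} give the stated regularity of $\ell_J$.
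\end{proof}

\section{Proof of Theorem~\ref{upper}}\label{app:upper}

\begin{proof}
\textbf{a. Without shrinking.} After $t$ gradient evaluations, FISTA with step $1/M$ satisfies $f(w_t)-f(w^*)\le2M\|w_0-w^*\|^2/(t+1)^2$ \cite[Theorem 4.4]{fista}. By strong convexity, $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $w^*$. Starting from zero and restarting after each such block gives cost $O(d\sqrt\kappa\log(1/\eps))$.

\textbf{b. The stopping test of Algorithm~\ref{alg}.} If $\|v\|^2\le2\kappa\tau^2$, then $\|\zeta(w)\|\le\sqrt{3\kappa}\,\tau$. Strong convexity gives $\|w-w^*\|\le\|\zeta(w)\|/m\le\eps R$.

\textbf{c. Progress when the test fails.} Let $S$ be the support of $w^*$. Moving each $j\notin\A$ by $-\zeta_j(w)/M$ decreases $f$ by at least $\|v\|^2/(2M)$. In the other direction, $w^*-w$ is supported on $\A\cup S$, so
\[
f(w)-f(w^*)\le-\zeta(w)^\top(w^*-w)-\frac m2\|w^*-w\|^2\le\frac{\tau^2+\|v_S\|^2}{2m}.
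\]
Hence $\tau^2+\|v_S\|^2\ge\|v\|^2/\kappa$. When the test fails, this gives $\|v_S\|^2>\|v\|^2/(2\kappa)$. Each draw then lands in $S\setminus\A$ with probability at least $1/(2\kappa)$, so the epoch admits a new element of $S$ with probability at least $1-1/e$.

Once $S\subseteq\A$ we have $v_S=0$, and the test must succeed. Without the cutoff, the expected number of failed tests is therefore at most $s/(1-1/e)<1.6s$. It exceeds $5s$ with probability less than $1/3$. So Algorithm~\ref{alg} is $\eps$-accurate.

\textbf{d. Cost.} The working set has size at most $5s\lceil2\kappa\rceil\le15\kappa s\le d/4$, and there are at most $5s+1$ full calls. The cost is $O(ds)$.

It remains to implement line 3 with partial derivatives. Since $\|\nabla\ell(w^*)\|_\infty\le\lambda$, we have $\|\zeta(0)\|\le MR$. Hence the minimizer of $f$ on $\R^{\A}$ has norm at most $\kappa R$. By part a, $O(\sqrt\kappa\log(\kappa/\eps))$ restricted gradients give a point $y$ within $\tau/(4M)$ of it. One restricted proximal gradient step from $y$, with step $1/M$, yields $w$ with $\|w-y\|\le\tau/(2M)$ and $\|\zeta(w)_{\A}\|\le2M\|w-y\|\le\tau$. Each restricted gradient has $O(\kappa s)$ entries and there are $O(s)$ epochs, which gives the stated count.
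\end{proof}

\section{Proof of Theorem~\ref{values}}\label{app:values}

\subsection{Sketching a gradient}

Let $\tail_k(x)$ be the Euclidean distance from $x\in\R^d$ to the set of $k$-sparse vectors. We use two standard procedures based on random linear measurements of $x$. Each takes a tolerance $\tau>0$ and fails with probability at most $\beta$.
\begin{itemize}
\item[(S1)] Count Sketch \cite{ccf} uses $O(k\log(d/\beta))$ measurements. If $\tail_k(x)\le\tau$, it returns $\hat x$ with $\|\hat x-x\|_\infty\le\tau/\sqrt k$.
\item[(S2)] The norm sketch \cite{ams} uses $O(\log(1/\beta))$ measurements. It accepts if $\|x\|\le\tau$ and rejects if $\|x\|>2\tau$.
\end{itemize}
The estimates are medians of signed measurements and of root mean squares of measurements, respectively. Both are $1$-Lipschitz in the maximum measurement error. After increasing the constants, the guarantees therefore tolerate a small additive error. Two function values provide such a measurement of a gradient, because
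\[
\Bigl|\frac{\ell(w+hv)-\ell(w)}h-v^\top\nabla\ell(w)\Bigr|\le\frac{Mh\|v\|^2}2
\]
and $h>0$ may be as small as we wish. We can thus apply (S1) and (S2) to any subvector of a gradient, minus any known vector.

\begin{lemma}\label{recover}
Suppose that $\tail_{k^*}(x)\le\tau$, where $\tau$ is known and $k^*\in[d]$ is unknown. With probability $1-O(\beta\log d)$, one can find $\tilde x$ with $\|\tilde x-x\|\le8\tau$ using $O(k^*\log(d/\beta))$ measurements.
\end{lemma}

\begin{proof}
Try $k=1,2,4,\dots$, capped at $d$. Run (S1), and obtain $\tilde x$ by keeping the $k$ entries of $\hat x$ that are largest in absolute value. Apply (S2) to $x-\tilde x$ with tolerance $4\tau$, and stop if it accepts. Assume that no sketch fails. Then an accepted vector has error at most $8\tau$.

Now let $k\ge k^*$. Let $\Gamma$ be the retained set, and let $\Gamma^*$ index the $k$ largest entries of $|x|$. Pair the elements of $\Gamma^*\setminus\Gamma$ with those of $\Gamma\setminus\Gamma^*$. In each pair, the first entry of $|x|$ exceeds the second by at most $2\tau/\sqrt k$. Hence $\|x_{\Gamma^c}\|\le\tail_k(x)+2\tau\le3\tau$. The error on $\Gamma$ is at most $\tau$, so the test accepts. Summing the costs over the values of $k$ proves the lemma.
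\end{proof}

\subsection{The algorithm and its cost}

\begin{proof}[Proof of Theorem~\ref{values}]
Let $S$ be the support of $w^*$, and let $g^*=\nabla\ell(w^*)$. Then $|g_j^*|\le\lambda$ for all $j$, with equality on $S$.

The algorithm runs $L=\lceil\log_2(1/\eps)\rceil$ stages, indexed by $t=0,\dots,L-1$. At the start of stage $t$ it holds a set $U\supseteq S$, signs $\sigma\in\{\pm1\}^U$, and a point $w\in\R^U$ with
\[
\|w-w^*\|\le\rho_t:=2^{-t}R .
\]
Initially $U=[d]$, $w=0$, and the signs are arbitrary. We describe a stage, writing $\rho=\rho_t$ and assuming that no sketch fails.

\textbf{a. Estimate the gradient.} Let
\[
k_t=\bigl|\{j\in U:\ |g_j^*-\lambda\sigma_j|>M\rho/\sqrt d\,\}\bigr| .
\]
Since $\|\nabla\ell(w)-g^*\|\le M\rho$, the vector $x=\nabla\ell(w)_U-\lambda\sigma$ satisfies $\tail_{k_t}(x)\le2M\rho$. Apply Lemma~\ref{recover} with $\tau=2M\rho$, and put $p=\lambda\sigma+\tilde x$. This takes $O((k_t+1)\log(d/\beta))$ measurements, and
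\[
\|p-g^*_U\|\le17M\rho .
\]

\textbf{b. Screen.} Remove from $U$ every $j$ with $|p_j|<\lambda-17M\rho$, and set $w_j=0$. Such a $j$ has $|g_j^*|<\lambda$. So $S\subseteq U$ still holds, and $\|w-w^*\|$ does not increase. For each remaining $j$, let $\sigma_j$ be the sign of $p_j$, chosen arbitrarily if $p_j=0$. Then $|p_j-\lambda\sigma_j|\le17M\rho$, and therefore
\begin{equation}\label{window}
|g_j^*-\lambda\sigma_j|\le34M\rho=68M\rho_{t+1}\qquad(j\in U).
\end{equation}

\textbf{c. Halve the error.} Put $\delta=m\rho/(8\sqrt s)$, and repeat the following step $\lceil2\kappa\rceil$ times. As long as $\|w-w^*\|\le\rho$, we have $\|(\nabla\ell(w)-p)_U\|\le18M\rho$. So (S1), with $\tau=18M\rho$ and $k=\lceil144^2\kappa^2s\rceil$, gives $\hat g$ with $\|\hat g-\nabla\ell(w)_U\|_\infty\le\delta$. Update by soft thresholding at a slightly enlarged threshold:
\[
w_j^+=\operatorname{soft}\bigl(w_j-\hat g_j/M,\ (\lambda+\delta)/M\bigr)\qquad(j\in U).
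\]
Let $y$ be the exact proximal gradient step on $\R^U$, which satisfies $\|y-w^*\|\le(1-1/\kappa)\|w-w^*\|$. For $j\notin S$, the enlarged threshold gives $|w_j^+|\le|y_j|$. For $j\in S$, we have $|w_j^+-y_j|\le2\delta/M$. Hence
\[
\|w^+-w^*\|\le\|y-w^*\|+\frac{2\delta\sqrt s}M\le\Bigl(1-\frac1\kappa\Bigr)\|w-w^*\|+\frac\rho{4\kappa}.
\]
The error stays at most $\rho$, and it ends at most $e^{-2}\rho+\rho/4<\rho/2$. This restores the invariant, using $O(\kappa^3s\log(d/\beta))$ measurements.

\textbf{d. Sum the costs.} We have $k_0\le d$. By \eqref{window}, a coordinate $j$ is counted in $k_t$ for $t\ge1$ only if
\[
M\rho_t/\sqrt d<|g_j^*-\lambda\sigma_j|\le68M\rho_t .
\]
The middle expression takes at most two values during the whole run, while $\rho_t$ halves at each stage. Each coordinate is therefore counted $O(\log d)$ times, and $\sum_tk_t=O(d\log d)$. The total number of measurements is
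\[
O\bigl((d\log d+\kappa^3sL)\log(d/\beta)\bigr).
\]
There are $O((\kappa+\log d)L)$ sketches, each with fresh randomness. Taking $\beta=c/((\kappa+\log d)L)$ for a small absolute constant $c$ makes all of them succeed with probability at least $2/3$. The algorithm is stopped if it exceeds the displayed budget. Since $\log(d/\beta)=O(\log(d\kappa\log(1/\eps)))$, the theorem follows.
\end{proof}

\end{document}
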